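\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm,includefoot]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\numberwithin{equation}{section}

\begin{document}
\title{The noise threshold for signal recovery from a few linear measurements of its high-order spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

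\begin{abstract}
For $q\ge3$, the $q$-th order spectrum determines a generic signal in $\C^N$ up to finitely many symmetries. Bendory, Edidin and Kreymer showed that $N+1$ generic linear measurements of the spectrum do the same. We determine how much noise such a compression tolerates when the signal and the noise are complex Gaussian, $q$ is fixed and $N\to\infty$. With $N+m$ Gaussian measurements, where $1\le m=o(N)$, the critical signal-to-noise ratio is $(q/e+o(1))^{N/m}$. Above it, the signal can be recovered with vanishing error. Below it, no estimator is asymptotically better than the zero vector. Thus $N+1$ random measurements require exponentially small noise, although $N$ well-chosen entries of the spectrum tolerate polynomially small noise. For $\alpha N$ measurements, $\alpha>1$, we find the exact noise threshold and the limiting minimum mean squared error at every other fixed noise level. This second result also holds when each measurement vector is the spectrum of a Gaussian signal. The thresholds are information-theoretic: we place no limit on computation.
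\end{abstract}

\section{Introduction}
Let $x\in\C^N$ list the unitary discrete Fourier coefficients of a signal, indexed by $\Z_N$, and fix $q\ge3$. The \emph{$q$-th order spectrum} of the signal is the vector
\[
M(x)[k]=x[k_1]\cdots x[k_q],\qquad k\in\Sigma:=\{k\in\Z_N^q:\ k_1+\dots+k_q=0\},
\]
of length $R=N^{q-1}$. The cases $q=3$ and $q=4$ are the bispectrum and the trispectrum. A circular shift of the signal multiplies $x$ entrywise by a character $\chi_s[j]=e^{2\pi\mathrm{i}sj/N}$. The spectrum is invariant under the group $G=\{\omega\chi_s:\omega^q=1,\ s\in\Z_N\}$, and it determines the $G$-orbit of a generic signal.

Bendory, Edidin and Kreymer~\cite{BEK} proved that, for almost every $A\in\C^{K\times R}$ with $K\ge N+1$, the vector $AM(x)$ still determines a generic orbit. By a dimension count, at most one further measurement can be saved. The main room for improvement is therefore in the conclusion: one would like to replace uniqueness by recovery from inexact data. We show that for random matrices this has an exponential price, and we compute the exponent.

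Our model is
\begin{equation}\label{eq:model}
y=AM(x)+\sigma w,\qquad x\sim\CN(0,I_N),\quad w\sim\CN(0,I_K),
\end{equation}
where $A,x,w$ are independent and $A$ is known. We consider two distributions for $A$:
\begin{itemize}
\item \emph{Gaussian measurements:} the entries of $A$ are independent $\CN(0,1/R)$ variables.
\item \emph{Structured measurements:} the rows of $A$ are $(q!R)^{-1/2}M(b_i)$, with independent $b_i\sim\CN(0,I_N)$.
\end{itemize}
In both cases a noiseless measurement has variance $1+o(1)$, so $\sigma^{-2}$ is the signal-to-noise ratio (SNR). Write $\|u\|^2=N^{-1}\sum_j|u[j]|^2$. The minimum mean squared error, up to symmetries, is
\[
\Err=\inf_{\hat x}\ \E\,\dist\big(\hat x(A,y),x\big)^2,\qquad \dist(u,x)=\min_{g\in G}\|u-gx\|.
\]
The estimator $\hat x=0$ shows that $\Err\le1$. For Gaussian measurements, the theorem of~\cite{BEK} gives $\Err=0$ when $K\ge N+1$ and $\sigma=0$. Our first result locates the transition between these extremes.

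\begin{thm}\label{thm:few}
Consider~\eqref{eq:model} with $K=N+m$ Gaussian measurements, where $1\le m=o(N)$, and with $\sigma=\sigma_N>0$. Suppose that $\frac mN\log\sigma^{-2}\to\gamma\in[0,\infty]$. Then
\[
\lim_{N\to\infty}\Err=\begin{cases}1,&\gamma<\log(q/e),\\ 0,&\gamma>\log(q/e).\end{cases}
\]
\end{thm}

Since $q\ge3>e$, the critical exponent is positive. We record two special cases.

\begin{cor}
In model~\eqref{eq:model} with $N+1$ Gaussian measurements, the critical SNR is $(3/e+o(1))^N$ for the bispectrum and $(4/e+o(1))^N$ for the trispectrum. If instead the SNR is $N^c$ for a fixed $c>0$, then the critical number of Gaussian measurements is
\[
N+\Big(\frac{\log(q/e)}{c}+o(1)\Big)\frac{N}{\log N}.
\]
\end{cor}

Informally, $N$ measurements leave about $(q/e)^N$ plausible and mutually uncorrelated signals, and each further measurement divides their number by the SNR. To leading order, $N+1$ measurements of the bispectrum require $0.43N$ decibels.

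Section~\ref{sec:motivation} discusses applications and earlier work. Section~\ref{sec:theory} proves Theorem~\ref{thm:few} and a second result, Theorem~\ref{thm:prop}, which gives the exact threshold and error when $K/N\to\alpha>1$ and $\sigma$ is fixed, for both distributions of $A$. It ends with a deterministic matrix with $N$ rows for which $\sigma=N^{-3}$ suffices. The exponential price is thus caused by choosing the measurements at random.

\section{Motivation}\label{sec:motivation}

\subsection{Compressing estimated invariants}
In multi-reference alignment and single-particle reconstruction, high-order spectra are estimated by averaging noisy observations, and the signal is then computed from the estimate~\cite{BBMZS}. It was suggested in~\cite{BEK} that the estimate be shortened by applying a random matrix. The noise then enters before the compression. If it is white, the data are $A(M(x)+\sigma w)$ with $w\sim\CN(0,I_R)$, and only the row space of $A$ matters.

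Theorem~\ref{thm:few} holds unchanged in this model. Indeed, the noise has covariance $\sigma^2AA^*$, and $\frac12I\preceq AA^*\preceq2I$ with probability tending to one because $K/R\to0$. Adding noise cannot decrease $\Err$, and constant factors in $\sigma$ do not affect $\gamma$.

\subsection{Structured measurements and algebraic compressed sensing}
Measurement vectors that are themselves spectra were proposed in~\cite{BEK} as a model for characterizing optical pulses with multi-mode fibers. That paper studies them numerically, for real signals. Our structured ensemble is the complex counterpart.

The noiseless theory has since been extended considerably. Breiding, Gesmundo, Micha{\l}ek and Vannieuwenhoven~\cite{BGMV} treat uniqueness and local conditioning for generic measurements of an arbitrary variety. Gesmundo, Grosdos and Uschmajew~\cite{GGU} show that one measurement more than the dimension suffices even when the measurements are generic points of an irreducible, linearly nondegenerate variety. This covers the structured ensemble. These results do not say how the admissible noise depends on $N$. The obstruction in Theorem~\ref{thm:few} comes from distant signals with nearly equal measurements, which a local condition number does not detect.

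\subsection{Inference from random nonlinear measurements}
The closest work on noise concerns a vector observed through isotropic Gaussian random fields. Fyodorov~\cite{Fyo} analyzed least squares in this model. Bereyhi, Loureiro, Krzakala, M\"uller and Schulz-Baldes~\cite{BLKMS} analyzed Bayesian estimation, mainly for binary signals, and predicted an all-or-nothing transition. Both papers use the non-rigorous replica method at a fixed noise level. The potential~\eqref{eq:Psi} below is the natural analogue of the replica-symmetric formula of~\cite{BLKMS} for a Gaussian prior and covariance function $r^q$. Formulas of this type have been proved for spiked tensors of bounded rank~\cite{LMLKZ,CMX,RR}, and sensing problems have been reduced to denoising problems for matrices~\cite{XMZK}.

Two features put~\eqref{eq:model} outside these results. In Theorem~\ref{thm:few}, a single measurement can carry order $N$ bits, so an argument that neglects $o(N)$ measurements is too coarse. Also, the correlation of two spectra depends on the correlations of the signals at all $N$ shifts, so the number of order parameters grows with $N$. To our knowledge, neither threshold was known.

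We borrow several techniques. Theorem~\ref{thm:few} uses a conditional moment method, as in the work of Reeves, Xu and Zadik~\cite{RXZ} on all-or-nothing transitions. Theorem~\ref{thm:prop} uses an interpolation in the style of Guerra~\cite{Gue}, together with convexity and contact-point arguments from Mourrat's Hamilton--Jacobi method~\cite{CMX,DM}.

\section{Theory}\label{sec:theory}
We first state the second theorem and then prove both. The standard results that we use are collected in Appendix~\ref{sec:appendix}.

\subsection{The threshold for proportionally many measurements}
For $\alpha,\sigma>0$, define
\begin{equation}\label{eq:Psi}
H(r)=-\log\Big(1-\frac{r^q}{1+\sigma^2}\Big),\qquad \Psi(r)=\alpha H(r)+r+\log(1-r),
\end{equation}
on $[0,1]$ and $[0,1)$, respectively. For $\alpha>1$, define $\sigma_c=\sigma_c(\alpha)>0$ by
\[
1+\sigma_c^2=\sup_{0<r<1}\frac{r^q}{1-(e^r(1-r))^{1/\alpha}}.
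\]

\begin{thm}\label{thm:prop}
Consider~\eqref{eq:model} with Gaussian or structured measurements. Let $K/N\to\alpha>1$ and fix $\sigma>0$.
\begin{enumerate}
\item[(i)] The mutual information satisfies $N^{-1}I(x;y\mid A)\to\alpha\log(1+\sigma^{-2})-\max\Psi$.
\item[(ii)] If $\sigma\ne\sigma_c$, then $\Psi$ has a unique maximizer $r_*$, and $\Err\to1-r_*$. Moreover, $r_*=0$ if $\sigma>\sigma_c$, and $r_*>0$ if $\sigma<\sigma_c$.
\item[(iii)] As $\alpha\downarrow1$, the critical SNR is $\sigma_c^{-2}=(q/e+o(1))^{1/(\alpha-1)}$.
\end{enumerate}
\end{thm}

In this regime, the structured measurements lose nothing compared with Gaussian ones.

\subsection{The spectrum of a typical signal}
For vectors indexed by $\Z_N$ or $\Sigma$, we let $\ip uv$ be the \emph{average} of the entries of $u\bar v$, and $\|u\|^2=\ip uu$. The usual Euclidean norm is $\|\cdot\|_2$. Products, moduli and scalar functions act entrywise, and scalars are identified with constant vectors. We write $P$ for the law of $x$, and ``whp'' for ``with probability tending to one''. Put
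\[
\tilde f(s)=\ip f{\chi_s},\qquad c_s(u,v)=\ip u{\chi_sv},\qquad \delta_s=\mathbf 1_{s=0},\qquad L=\log N.
\]
Any $q-1$ coordinates of a uniform element of $\Sigma$ are independent and uniform. Fourier expansion gives
\begin{equation}\label{eq:Lambda}
\Lambda(f_1,\dots,f_q):=\frac1R\sum_{k\in\Sigma}\prod_if_i[k_i]=\sum_s\prod_i\tilde f_i(s).
\end{equation}
We abbreviate $\Lambda(f)=\Lambda(f,\dots,f)$. By~\eqref{eq:Lambda} and Parseval's identity,
\begin{equation}\label{eq:kernel}
\ip{M(u)}{M(v)}=\sum_sc_s(u,v)^q,\qquad\sum_s|c_s(u,v)|^2=\|uv\|^2.
\end{equation}
If an estimate $\hat x$ is a multiple of a vector $u$ with $\|u\|=1$, then
\begin{equation}\label{eq:corr}
\dist(\hat x,x)^2\ge\|x\|^2-\max_s|c_s(x,u)|^2.
\end{equation}
We may use randomized estimators, since the best value of the random seed can be fixed.

Let $\T$ be the set of signals such that
\[
\|x\|_\infty\le L,\qquad\max_s|c_s(x,x)-\delta_s|\le N^{-1/3},\qquad\max_j\Big|\frac1N\sum_i|x[i]|^2|x[j-i]|^2-1\Big|\le N^{-1/3}.
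\]
Each of these $2N$ averages is a sum of independent terms, after pairing $i$ with $j-i$ in the last one. Its mean is within $O(1/N)$ of the target and its eighth central moment is $O(N^{-4})$. A union bound gives $P(\T)\to1$. The set $\T$ is $G$-invariant, and~\eqref{eq:kernel} gives $\|M(x)\|^2=1+O(N^{-1/4})$ on $\T$.

Write $M(x+u)=M(x)+D_xu+Q_x(u)$, where $D_x$ is the derivative of $M$ at $x$.

\begin{lem}\label{lem:local}
Uniformly over $x\in\T$ and $u\in\C^N$,
\[
\|D_xu\|^2=(q+o(1))\|u\|^2+q(q-1)|\ip ux|^2.
\]
If also $x+u\in\T$, then $\|Q_x(u)\|\le CL\|u\|^2$.
\end{lem}
\begin{proof}
We have $\|D_xu\|^2=q\Lambda(|u|^2,|x|^2,\dots,|x|^2)+q(q-1)\Lambda(u\bar x,\bar ux,|x|^2,\dots,|x|^2)$. In the first term, average over $k_2,k_3$ with the other indices fixed, and use the last condition in the definition of $\T$. This gives $(q+o(1))\|u\|^2$. Expand the second $\Lambda$ by~\eqref{eq:Lambda}. The term $s=0$ is $(1+o(1))|\ip ux|^2$, and the others total at most $N^{-1/3}\|ux\|^2=o(\|u\|^2)$.

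Each of the products that make up $Q_x(u)$ has at least two factors $u$. Bound a third factor by $2L$. The remaining $q-1$ indices are independent, and $\|x\|,\|u\|\le3$.
\end{proof}

\begin{lem}\label{lem:peak}
Let $(c_s)$ be complex numbers with $\sum_s|c_s|^2\le B$. Suppose that $\sum_{s\in S}|c_s|^2\le\rho^2\le2$ for every set $S$ of size $\ell$. Then $\sum_s|c_s|^q\le\rho^q+CB\ell^{-1/2}$. If moreover
\[
\rho^2\le1+\eta,\qquad B\ell^{-1/2}\le\eta,\qquad\re\sum_sc_s^q\ge1-\eta,
\]
then $\re(\omega c_s)\ge1-C\eta$ for some $s$ and some $q$-th root of unity $\omega$.
\end{lem}
\begin{proof}
Outside the $\ell$ largest terms, $|c_s|^2\le2/\ell$. Hence $\sum_s|c_s|^q\le\rho^2\max_s|c_s|^{q-2}+CB\ell^{-1/2}$, which gives the first claim. For the second we may take $\eta$ small. The same inequality shows that the largest $c_s$ has modulus $1+O(\eta)$ and that the other terms contribute $O(\eta)$. Thus $\re c_s^q\ge1-O(\eta)$, and the argument of $c_s$ is within $O(\sqrt\eta)$ of a multiple of $2\pi/q$.
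\end{proof}

We measure the similarity of two spectra by $t(x,x')=\big(1-\frac12\|M(x)-M(x')\|^2\big)_+$. The next bound has exponent exactly $N$ however close $t$ is to $1$. This is what allows us to count single measurements.

\begin{lem}\label{lem:ball}
For $x,x'\in\T$,
\begin{equation}\label{eq:rigid}
\dist(x',x)^2\le C\big(1-t(x,x')+N^{-1/13}\big).
\end{equation}
Uniformly over $x\in\T$ and $0\le t<1$,
\[
P\{x'\in\T:t(x,x')\ge t\}\le e^{o(N)}(1-t^{2/q})^N.
\]
\end{lem}
\begin{proof}
Let $\ell=\lfloor N^{1/6}\rfloor$. The Gram matrix of any $\ell$ of the vectors $\chi_sx$ has norm at most $1+N^{-1/6}$. Let $p(x')$ be the largest squared norm of the projection of $x'/\|x'\|$ on the span of $\ell$ such vectors. Lemma~\ref{lem:peak} applies to $c_s=c_s(x',x)$ with $B=2L^2$ and $\rho^2=(1+O(N^{-1/6}))p(x')$. Since $t(x,x')=(\re\sum_sc_s^q)_++O(N^{-1/4})$, it yields both~\eqref{eq:rigid} and
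\[
t(x,x')\le p(x')^{q/2}+CN^{-1/13}.
\]

Suppose first that $1-t\ge N^{-1/20}$. Under $P$, each squared projection has the $\mathrm{Beta}(\ell,N-\ell)$ law, so it exceeds $p$ with probability at most $N^\ell(1-p)^{N-\ell}$. Therefore $P\{p(x')\ge p\}\le N^{2\ell}(1-p)^{N-\ell}$. Take $p=(t-CN^{-1/13})_+^{2/q}$. Then $1-p=(1+o(1))(1-t^{2/q})$ and $N^{2\ell}(1-p)^{-\ell}=e^{o(N)}$, as required.

Now suppose that $1-t<N^{-1/20}$. By~\eqref{eq:rigid}, each $x'$ in question equals $g(x+u)$ with $g\in G$ and $\|u\|^2=O(N^{-1/20})$. Lemma~\ref{lem:local} gives $(q-o(1))\|u\|^2\le2(1-t)$. So $x'$ lies in one of $qN$ balls, each of volume at most $\big(\pi e(2+o(1))(1-t)/q\big)^N$. The density of $P$ on $\T$ is $(\pi e)^{-N}e^{o(N)}$, and $2(1-t)/q\le1-t^{2/q}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}
Since $\Err$ is nondecreasing in $\sigma$, we may assume that $\sigma^{-2m}=e^{\gamma N}$ with $0<\gamma<\infty$. Then $\sigma\to0$ and $\log(1/\sigma)=O(N)$. Set
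\[
W(x')=(e/\sigma^2)^K\exp\big(-\|y-AM(x')\|_2^2/\sigma^2\big),\qquad Z(B)=\int_BW\,dP,\qquad Z=Z(\C^N).
\]
The posterior probability of $B$ is $Z(B)/Z$, and the density of $y$ given $A$ is $(\pi e)^{-K}Z$.

Whp, $x\in\T$ and $|\,\|y\|_2^2/K-1|\le\eps_N$ for a suitable sequence $\eps_N\to0$. We work on this event. There $y$ lies in a fixed ball of volume $(\pi e)^Ke^{o(N)}$. Integrating the density of $y$ over the part of this ball where $Z<e^{-\eps N}$ shows that
\begin{equation}\label{eq:Zlow}
Z\ge e^{-\eps N}\quad\text{whp, for every fixed }\eps>0.
\end{equation}

\paragraph{The weight of a competing signal.}
Fix $x'\in\T$, and let $t=t(x,x')$ and $d=\|M(x)-M(x')\|$. We claim that, uniformly,
\begin{equation}\label{eq:weight}
\E[W(x')\mid x,y]\le e^{o(N)}\,\frac{e^{2Nt/(1+t)}}{(1+t)^N(1-t+\sigma^2)^K}.
\end{equation}
Let $y'=AM(x')+\sigma w'$ with fresh noise $w'$. The left side is $(\pi e)^K$ times the conditional density of $y'-y$ at zero. Given $x$, the pairs $(y_i,y'_i-y_i)$ are independent circular Gaussian vectors. The two coordinates have variances $S=1+o(1)$ and $v=d^2+2\sigma^2$, and their covariance $\theta$ has real part $-d^2/2+o(1)$. Define $b\ge1$ by $1/b=1-|\theta|^2/(Sv)$. Gaussian regression gives
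\[
\E[W(x')\mid x,y]=(eb/v)^K\,e^{-\kappa K(b-1)},\qquad\kappa=\frac{\|y\|_2^2}{KS}=1+o(1).
\]
We have $|\theta|^2/(Sv)\ge d^2/4-o(1)$ uniformly. This follows from the formulas above when $d$ is bounded away from zero, and it is trivial when $d\to0$. Since $d^2\ge2(1-t)$, we get $b\ge2/(1+t)-o(1)$ and $v\ge2(1-t+\sigma^2)$. The function $\log b-\kappa(b-1)$ decreases for $b\ge1/\kappa$, so it is at most $\log\frac2{1+t}-\frac{1-t}{1+t}+o(1)$. This proves~\eqref{eq:weight}.

Let $I\subset[0,1]$ be a closed interval of positive length. Cut it into $O(N^2)$ intervals, on each of which $1-t+\sigma^2$ varies by a factor of at most $1+1/N$. Combining~\eqref{eq:weight} with Lemma~\ref{lem:ball} at the left endpoints gives
\begin{equation}\label{eq:first}
\E\big[Z\{x'\in\T:t(x,x')\in I\}\mid x,y\big]\le e^{o(N)}\max_{t\in I}\frac{e^{N\Gamma(t)}}{(1-t+\sigma^2)^m},\qquad\Gamma(t)=\log\frac{1-t^{2/q}}{1-t^2}+\frac{2t}{1+t}.
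\end{equation}
The function $\Gamma$ extends continuously to $[0,1]$, with $\Gamma(0)=0$ and $\Gamma(1)=-\log(q/e)$. It is negative on $(0,1]$, because
\[
\frac{1-t^2}{1-t^{2/q}}\ge1+t^{2/3}+t^{4/3}\ge1+2t\qquad\text{and}\qquad\log(1+2t)>\frac{2t}{1+t}.
\]

\paragraph{The case $\gamma<\log(q/e)$.}
Fix $0<\delta<1$, and let $\eps=\delta^2/12$. For $I=[\eps,1]$, the bound~\eqref{eq:first} is exponentially small. Near $t=1$ this follows from $\Gamma(1)+\gamma<0$, and away from $t=1$ it follows from $\Gamma<0$ and $m=o(N)$. For $t<\eps$, the bound~\eqref{eq:weight} is at most $e^{3\eps N+o(N)}$, while
\[
P\{x':\max_s|c_s(x',x)|\ge\delta\}\le Ne^{-\delta^2N/2}.
\]
A posterior sample $x'$ has law $P$, so it lies in $\T$ whp. Markov's inequality and~\eqref{eq:Zlow} now show that $\max_s|c_s(x',x)|\to0$ in probability.

Let $u=u(A,y)$ satisfy $\|u\|=1$, and let $p$ be the posterior probability that $\max_s|c_s(x,u)|\ge\delta$. Fix $n>2/\delta^2$ and draw conditionally independent posterior samples $x^1,\dots,x^n$. Each pair has the law of $(x,x')$. Hence whp the Gram matrix of $\bar\chi_{s_1}x^1,\dots,\bar\chi_{s_n}x^n$ has norm at most $2$ for all choices of the shifts. On this event $\sum_i\max_s|c_s(x^i,u)|^2\le2$. Thus $\E p^n\to0$, and so $\E p\to0$. By~\eqref{eq:corr} and uniform integrability, $\Err\to1$.

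\paragraph{The case $\gamma>\log(q/e)$.}
For $I=[0,1-\eps]$, the bound~\eqref{eq:first} is $e^{o(N)}$. It suffices to prove that $Z\ge e^{cN}$ whp for some $c>0$. A posterior sample then has $t(x,x')\to1$ in probability, and~\eqref{eq:rigid} with uniform integrability gives $\Err\to0$.

Let $J=AD_x$. By Lemma~\ref{lem:local}, given $x\in\T$, the matrix $J$ has the law of $J_0\Xi^{1/2}$. Here $J_0$ has independent $\CN(0,1/N)$ entries, and $\Xi$ differs from $qI$ by a matrix of norm $o(1)$ plus a bounded matrix of rank one. By (A2), $J$ has bounded norm whp and the spectral distribution of $J^*J/q$ tends to the Marchenko--Pastur law $\nu$. Substituting $x'=x+\sigma u$ gives
\begin{equation}\label{eq:Zint}
Z=e^K\sigma^{-2m}\pi^{-N}\int\exp\Big(-\|x+\sigma u\|_2^2-\big\|w-Ju-\sigma^{-1}AQ_x(\sigma u)\big\|_2^2\Big)du.
\end{equation}
For fixed $\beta>0$, we compare this with the Gaussian integral
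\[
Z_\beta=\pi^{-N}\int e^{-\|w-Ju\|_2^2-\beta\|u\|_2^2}\,du=\frac{\exp(-\beta w^*(JJ^*+\beta I)^{-1}w)}{\det(J^*J+\beta I)}.
\]
In probability,
\[
\frac1N\log Z_\beta\to-\int\Big(\log(q\lambda+\beta)+\frac\beta{q\lambda+\beta}\Big)d\nu(\lambda).
\]
As $\beta\downarrow0$, the right side tends to $1-\log q$.

Draw $u$ with density proportional to the integrand of $Z_\beta$. Given $(x,A)$, and averaging over $w$, it is a centered Gaussian vector with covariance at most $(2/\beta)I$. H\"older's inequality, applied to each entry, gives $\E\|Q_x(\sigma u)\|^2=O(\sigma^4)$. Split $Q_x(\sigma u)$ along the range of $D_x$ and its orthogonal complement. The range has dimension at most $N$, so whp $\|Av\|_2\le C\sqrt N\|v\|$ for all $v$ in it. Given $x$, the restriction of $A$ to the complement is independent of $(J,w,u)$. Consequently
\[
\sigma^{-1}\|AQ_x(\sigma u)\|_2=O_P(\sigma\sqrt N)=o_P(\sqrt N).
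\]
Also $\|w-Ju\|_2=O_P(\sqrt N)$ and $\|x+\sigma u\|_2^2=N+o_P(N)$. So for each $\eps>0$, whp, the integrand in~\eqref{eq:Zint} is at least $e^{-(1+\eps)N}$ times that of $Z_\beta$ on a set carrying half of the latter's mass. It follows that
\[
\tfrac1N\log Z\ge\gamma+\tfrac1N\log Z_\beta-o_P(1).
\]
For small $\beta$ the right side has a positive limit. This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:prop}}

\paragraph{The potential.}
The inequality $\Psi(r)>0$ holds exactly when the ratio in the definition of $\sigma_c$ exceeds $1+\sigma^2$. Thus $\Psi<0$ on $(0,1)$ if $\sigma>\sigma_c$, and $\max\Psi>0$ if $\sigma<\sigma_c$. On $(0,1)$, the derivative $\Psi'$ has the sign of $\alpha qr^{q-2}(1-r)+r^q-1-\sigma^2$. This polynomial first increases and then decreases, because its derivative is $qr^{q-3}(r^2-\alpha(q-1)r+\alpha(q-2))$ and $\alpha>1$. So $\Psi$ has at most one interior local maximum. This proves the claims about $r_*$ in (ii).

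For (iii), let $\delta=\alpha-1\downarrow0$ and $\sigma^2=e^{-\gamma/\delta}$, with $\gamma>0$ fixed. Write
\[
\Psi(r)=\delta H(r)+\Theta(r)+\big[H(r)+\log(1-r^q)\big],\qquad\Theta(r)=r-\log(1+r+\dots+r^{q-1}).
\]
The bracket is nonpositive, and $\Theta(1)=-\log(q/e)$. Also $\Theta(r)\le-cr^2$ on $[0,1]$ for some $c>0$, since $e^r\le1+r+(e-2)r^2$ there. We have $\delta H\le\gamma+o(1)$ everywhere, and $\delta H=O(\delta r^q)$ on compact subsets of $[0,1)$. If $\gamma<\log(q/e)$, then $\Psi<0$ on $(0,1)$ for small $\delta$. If $\gamma>\log(q/e)$, then at $r^q=1-\sigma^2/\delta$ we have $\Psi(r)\to\gamma-\log(q/e)>0$. This proves (iii).

\paragraph{The two ensembles.}
Let $a$ be a row of $A$, and let $v\in\C^\Sigma$ be symmetric under permutations of $k$. For both ensembles, Wick's formula and (A3) give
\begin{equation}\label{eq:iso}
\E|av|^2=\|v\|^2,\qquad\E(av)^2=0,\qquad\E|av|^8\le C\|v\|^8.
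\end{equation}
Beyond independence of the rows, we need only one more property.

\begin{lem}\label{lem:clt}
Fix $p$. Uniformly over $u_1,\dots,u_p$ with $\|u_i\|_\infty\le L$ and $\|M(u_i)\|\le2$, the law of $(aM(u_i))_{i\le p}$ is within $o(1)$, in the bounded Lipschitz metric, of the centered circular Gaussian law with the same covariance.
\end{lem}
\begin{proof}
Only the structured case needs proof. There $aM(u)$ is a homogeneous holomorphic polynomial in $b$, so its real and imaginary parts lie in the $q$-th Wiener chaos. Its coefficient tensor is supported on $\Sigma$, with entries of modulus at most $L^qR^{-1/2}$. Flatten it into a matrix by splitting the indices into two nonempty groups. The matrix is block diagonal according to the sum of the first group, with $R/N$ entries in each block. Its operator norm is therefore at most $L^qN^{-1/2}$. Up to constants, this bound survives bounded linear combinations, passage to real coordinates, and taking real parts. The Frobenius norm is bounded, so all contractions tend to zero. Apply (A4) and the Cram\'er--Wold device along subsequences on which the covariance converges.
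\end{proof}

\paragraph{Side information.}
For $h\in[0,\infty)^N$, let $Y=Y_{n,h}$ consist of $n$ rows, the corresponding noisy measurements, and the vector $z=\sqrt h\,x+\xi$. Here and below $\xi,\xi'$ denote fresh standard complex Gaussian vectors. Define
\[
\mu=\E[x\mid Y],\qquad\rr=\rr_{n,h}=\E|\mu|^2\in[0,1)^N,\qquad f_n(h)=\frac nN\log(1+\sigma^{-2})+\ip h1-\frac1NI(x;Y).
\]
By (A1), $f_n$ is convex and nondecreasing, and its gradient with respect to $\ip\cdot\cdot$ is $\rr$. Observing $\sqrt v\,x+\xi'$ in addition to $Y$ is equivalent to replacing $h$ by $h+v$. If $(a,y_+)$ is a further row with its measurement, then
\[
\Delta_n(h):=N\big(f_{n+1}(h)-f_n(h)\big)=\log(1+\sigma^{-2})-I(x;y_+\mid Y,a).
\]
The measurements are independent and identically distributed given $x$, so $\Delta_n(h)$ is nondecreasing in $n$. Throughout, $n=O(N)$ and $\|h\|_\infty=O(1)$.

The next three lemmas control the posterior correlations at all shifts simultaneously.

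\begin{lem}\label{lem:list}
Let $u$, with $\|u\|=1$, be conditionally independent of $x$ given $Y$. Let $x_0$ be either $0$ or $\mu$. For fixed $\eta>0$,
\[
\E\max_s|c_s(x-x_0,u)|^2\le\E\|x-x_0\|^2-1+\ip{\rr_{n,h+\eta}}1+o(1).
\]
\end{lem}
\begin{proof}
From the additional observation $x+\eta^{-1/2}\xi'$, compute $\theta_s=c_s(x-x_0,u)+e_s$, where $e_s=\eta^{-1/2}c_s(\xi',u)$. We have $\E\max_s|e_s|^2=O(L/(\eta N))$. Choose $s$ to maximize $|\theta_s|$. The estimator $x_0+\theta_s\chi_su$ has squared error $\|x-x_0\|^2-|c_s(x-x_0,u)|^2+|e_s|^2$, whose mean is
\[
\E\|x-x_0\|^2-\E\max_s|c_s(x-x_0,u)|^2+o(1).
\]
Since $u$ carries no further information about $x$, this is at least the optimal error $1-\ip{\rr_{n,h+\eta}}1$.
\end{proof}

\begin{lem}\label{lem:conc}
The information density $\mathcal I=\log\big(p(x\mid Y)/p(x)\big)$ satisfies $\|\mathcal I-\E\mathcal I\|_{L^4}\le N^{1/2+o(1)}$, uniformly in $n$ and $h$.
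\end{lem}
\begin{proof}
Let $\zeta(x')=\big((y-AM(x'))/\sigma,\ z-\sqrt h\,x'\big)\in\C^{n+N}$ be the vector of residuals. Then
\[
\mathcal I=V-\|\zeta(x)\|_2^2,\qquad V=-\log\int e^{-\|\zeta(x')\|_2^2}\,dP(x').
\]
Since $\zeta(x)$ is standard Gaussian, it suffices to treat $V$.

Given $x$, the $n+N$ observations are independent. Deleting the $i$-th one decreases $V$. By Jensen's inequality, the decrease is at most the mean of $|\zeta_i(x')|^2$ under the posterior without that observation. A sample from that posterior has law $P$ and is independent of the deleted row and noise. By~\eqref{eq:iso}, the decrease is bounded in $L^4$. The same then holds for the martingale differences obtained by revealing the observations one at a time after $x$. By (A3), $\|V-\phi(x)\|_{L^4}=O(\sqrt N)$, where $\phi(x)=\E[V\mid x]$.

Now vary $x$ in a direction $u$ with $\|u\|_2=1$, keeping the rows and noises fixed. The derivative of $V$ is the posterior mean of $2\re\big(\zeta(x')^*(AD_xu/\sigma,\sqrt h\,u)\big)$. We have $\|D_xu\|\le q\|x\|_\infty^{q-1}N^{-1/2}$. The Cauchy--Schwarz inequality and~\eqref{eq:iso} give
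\[
\|\nabla\phi(x)\|_2^2\le C\big(1+\|x\|_\infty^{2q-2}\big)\,\E\big[\|\zeta(x')\|_2^2\mid x\big],
\]
where $x'$ is a posterior sample. As $(x',Y)$ has the law of $(x,Y)$, the vector $\zeta(x')$ is standard Gaussian. Thus $\E\|\nabla\phi\|_2^4\le N^{2+o(1)}$, and the Poincar\'e inequality in (A3) finishes the proof.
\end{proof}

Call a sequence of pairs $(n,h)$, indexed by $N$, \emph{regular} if
\[
\varrho(\eta):=\limsup_{N\to\infty}\ \sup_{0\le v\le\eta}\big[f_n(h+v)-f_n(h)-\ip v\rr\big]=o(\eta)\qquad\text{as }\eta\downarrow0.
\]

\begin{lem}\label{lem:overlap}
Along a regular sequence, if $\|u\|=O_P(1)$ and $u$ is conditionally independent of $x$ given $Y$, then
\begin{equation}\label{eq:thermal}
\max_s|c_s(x-\mu,u)|=o_P(1).
\end{equation}
If $x'$ is a posterior sample and $(u,v)$ is any of the pairs $(x,x')$, $(x,\mu)$, $(\mu,\mu)$, then
\[
\max_s|c_s(u,v)-\tilde\rr(s)|=o_P(1),\qquad\ip{M(u)}{M(v)}=\Lambda(\rr)+o_P(1).
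\]
\end{lem}
\begin{proof}
Convexity gives $\eta\ip\rr1+\eta\ip{\rr_{n,h+\eta}}1\le f_n(h+2\eta)-f_n(h)$. Hence $\ip{\rr_{n,h+\eta}-\rr}1\le\varrho(2\eta)/\eta+o(1)$. Lemma~\ref{lem:list} with $x_0=\mu$, followed by $\eta\downarrow0$, proves~\eqref{eq:thermal}. Applying it to $x$ and to $x'$ shows that the three families of correlations agree up to $o_P(1)$, uniformly in $s$.

To identify $c_s(\mu,\mu)$, let $p=\E[|x|^2\mid Y]-|\mu|^2$ be the vector of posterior variances. Its mean is $1-\rr$. Let $v$ range over the at most $4N$ vectors $1\pm\re\chi_s$ and $1\pm\im\chi_s$. Let $j_v(Y)$ be the mutual information between $x$ and $\sqrt{\eta v}\,x+\xi'$ under the posterior given $Y$. By (A1) and the definition of $\varrho$,
\[
j_v(Y)\le\eta N\ip vp,\qquad\E j_v\ge N\big(\eta\ip v{1-\rr}-\varrho(2\eta)-o(1)\big).
\]
The variable $j_v(Y)$ is the conditional mean, given $Y$, of the difference between the information densities at $h+\eta v$ and at $h$. Lemma~\ref{lem:conc} therefore gives $\E\max_v|j_v-\E j_v|\le(4N)^{1/4}N^{1/2+o(1)}=o(N)$. With $d=1-\rr-p$, we conclude that
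\[
\E\max_v\ip vd\le\varrho(2\eta)/\eta+o(1).
\]
But $\max_v\ip vd\ge\tilde d(0)+2^{-1/2}\max_s|\tilde d(s)|$, and $\E\tilde d(0)=0$. So $\E\max_s|\tilde d(s)|\to0$. Finally, $d=|\mu|^2-\rr+\E[1-|x|^2\mid Y]$. The largest Fourier coefficient of the last term tends to zero in mean, by Jensen's inequality and the moment bound used for $\T$. Hence $c_s(\mu,\mu)=\tilde\rr(s)+o_P(1)$ uniformly.

The last claim follows from~\eqref{eq:Lambda} and~\eqref{eq:kernel}. Indeed, $\|uv\|=O_P(1)$ because all entries have bounded fourth moments, and the map $c\mapsto\sum_sc_s^q$ is Lipschitz in the maximum norm on Euclidean balls because $q\ge3$.
\end{proof}

We can now bound the effect of one further measurement.

\begin{lem}\label{lem:cavity}
Along a regular sequence, $\Delta_n(h)\le\ip{H(\rr)}1+o(1)$.
\end{lem}
\begin{proof}
Pass to a subsequence on which $\Lambda(\rr)\to t\in[0,1]$. Let $\Pi\in(0,1]$ be the mean of $\exp(-|y_+-aM(x')|^2/\sigma^2)$ over $x'$ drawn from the posterior given $Y$. Then $I(x;y_+\mid Y,a)=\E[-\log\Pi]-1$.

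The $p$-th moment of $\Pi$ is the mean of a bounded continuous function of the new noise and of the differences $aM(x)-aM(x^i)$, where $x^1,\dots,x^p$ are conditionally independent posterior samples. By Lemma~\ref{lem:overlap}, the Gram matrix of $M(x),M(x^1),\dots,M(x^p)$ tends in probability to the matrix with $1$ on the diagonal and $t$ elsewhere. By Lemma~\ref{lem:clt}, all moments of $\Pi$ converge to those of the corresponding variable for a scalar $\CN(0,1-t)$ input with noise variance $\sigma^2$. Hence $\Pi$ converges in law. Since $-\log\Pi\ge0$, Fatou's lemma gives
\[
\liminf I(x;y_+\mid Y,a)\ge\log\big(1+(1-t)/\sigma^2\big).
\]
Thus $\Delta_n(h)\le-\log\big(1-\Lambda(\rr)/(1+\sigma^2)\big)+o(1)$. The arithmetic--geometric mean inequality gives $\Lambda(\rr)\le\ip{\rr^q}1$, and Jensen's inequality completes the proof.
\end{proof}

\paragraph{The mutual information.}
Let $\psi(\lambda)=\max_r[\Psi(r)+\lambda r]$. Part (i) of the theorem is the case $\lambda=0$, $h=0$ of the following statement.

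\begin{prop}\label{prop:free}
Let $K/N\to\alpha>0$. Then $f_K(\lambda)\ge\psi(\lambda)-o(1)$ for each constant $\lambda\ge0$, and $f_K(h)\le\ip{\psi(h)}1+o(1)$ uniformly over $h\in[0,1]^N$.
\end{prop}
\begin{proof}
\emph{Lower bound.} We exchange the measurements, one at a time, for a direct observation of the spectrum. Let
\[
F_n(\tau)=I\big(x;\ Y_{n,\lambda},\ \sqrt{\tau/R}\,M(x)+\xi'\big).
\]
By (A1), $F_n'(\tau)\in[0,C]$ is the minimum mean squared error for $M(x)$ in the norm $\|\cdot\|$. Fix $r\in[0,1)$, and put
\[
E=1-r^q,\qquad\theta=\frac1{\sigma^2+E},\qquad\kappa=\log(1+E/\sigma^2)-\theta E.
\]
The Gaussian law maximizes entropy at a given variance. With~\eqref{eq:iso} and the concavity of the logarithm, this gives
\[
F_{n+1}(\tau)-F_n(\tau)\le\log\big(1+F_n'(\tau)/\sigma^2\big)\le\kappa+\theta F_n'(\tau).
\]
Let $\bar F_n(\tau)$ be the average of $F_n$ over $[\tau,\tau+\sqrt N]$. Then $|\bar F_n''|\le CN^{-1/2}$, and so $\bar F_{n+1}(\tau)\le\kappa+\bar F_n(\tau+\theta)+O(N^{-1/2})$. Iterating, and using $|\bar F_n-F_n|\le C\sqrt N$, we obtain
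\[
I(x;Y_{K,\lambda})\le K\kappa+F_0(K\theta)+O(\sqrt N).
\]
By (A1), $F_0$ is jointly concave in $(\tau,\lambda)$. It lies below its tangent plane at $(0,r/(1-r))$, where the posterior is a product of Gaussian laws. At that point its value is $-N\log(1-r)$ and its $\lambda$-derivative is $N(1-r)$. Its $\tau$-derivative is $E+O(1/N)$, since all but a fraction $O(1/N)$ of the tuples in $\Sigma$ have distinct entries. Therefore
\[
F_0(K\theta)\le-N\log(1-r)+N(1-r)\lambda-Nr+K\theta E+O(1).
\]
Together these inequalities give $f_K(\lambda)\ge\Psi(r)+\lambda r-o(1)$.

\emph{Upper bound.} Fix $0<\eps<1$. Since $f_K$ is nondecreasing and $\psi$ is $1$-Lipschitz, it suffices to prove that $f_K(h^0)\le\ip{\psi(h^0)}1+\eps+o(1)$ uniformly over $h^0\in[\eps,2]^N$. For $t\ge0$ and $\lambda\in\R$, set
\[
\Phi_t(\lambda)=\max_{0\le r\le1}\big[\lambda r-tH(r)-\eps r^2\big].
\]
The function $H$ is smooth and convex. Hence the maximizer is unique, equals $\Phi_t'(\lambda)$, and is Lipschitz in $(t,\lambda)$. Also $\partial_t\Phi_t=-H(\Phi_t')$, and $\Phi_t(\lambda)=0$ for $\lambda\le0$. For $0\le n\le K$, let $t_n=(K-n)/N$ and
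\[
U_n=\max_{h\ge0}\big[f_n(h)-\ip{\Phi_{t_n}(h-h^0)}1\big].
\]
The expression in brackets is at most $C-\ip{\log(1+h)}1$, so the maximum is attained. By monotonicity it is attained at some $h\ge h^0$, which is an interior point. There $\rr=\Phi_{t_n}'(h-h^0)$. Every entry of $\rr$ is less than $1$, which forces $h\le h^0+t_nH'(1)+2\eps$. Maximality also gives
\[
f_n(h+v)-f_n(h)-\ip v\rr\le\|v\|^2/(4\eps)\qquad(v\ge0).
\]
Every sequence of such maximizers is therefore regular. Taking the worst case for each $N$, we see that Lemma~\ref{lem:cavity} holds uniformly in $n$ and $h^0$. Use the same $h$ in the definition of $U_{n-1}$, and recall that $\Delta_{n-1}\le\Delta_n$:
\[
U_{n-1}\ge U_n-\frac{\Delta_{n-1}(h)}N+\frac{\ip{H(\rr)}1}N-O(N^{-2})\ge U_n-o(1/N).
\]
Hence $f_K(h^0)\le U_K\le U_0+o(1)$. Finally, $f_0(h)=\ip{h-\log(1+h)}1$. Choosing $r=h[j]/(1+h[j])$ in the definition of $\Phi_{t_0}(h[j]-h^0[j])$ gives $U_0\le\ip{\psi(h^0)}1+\eps+o(1)$.
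\end{proof}

\paragraph{The error.}
Let $\sigma\ne\sigma_c$. Since $r_*$ is the unique maximizer, $\psi(\lambda)=\psi(0)+r_*\lambda+o(\lambda)$ as $\lambda\downarrow0$. By convexity and Proposition~\ref{prop:free},
\[
\limsup_{N\to\infty}\ip{\rr_{K,\eta}}1\le\frac{\psi(2\eta)-\psi(\eta)}\eta\longrightarrow r_*\qquad(\eta\downarrow0).
\]
Lemma~\ref{lem:list} with $h=0$ and $x_0=0$, together with~\eqref{eq:corr}, gives $\liminf\Err\ge1-r_*$. If $r_*=0$, the proof is complete. Suppose that $r_*>0$. We first build an estimator that uses a vanishing amount of side information, and then remove that information.

Let $\lambda=\lambda_N\downarrow0$ so slowly that the errors in Proposition~\ref{prop:free} are $o(\lambda)$. Take $Y=Y_{K,\lambda}=(A,y,z)$. For $v=\lambda\operatorname{sign}(\rr-r_*)$, convexity gives
\[
\ip v\rr\le f_K(\lambda+v)-f_K(\lambda)\le r_*\ip v1+o(\lambda).
\]
Thus $\ip{|\rr-r_*|}1\to0$. The proposition now gives $\varrho(\eta)\le\psi(\eta)-\psi(0)-r_*\eta$ for small $\eta$, so the sequence $(K,\lambda)$ is regular. Lemma~\ref{lem:overlap} applies, with $\tilde\rr(s)=r_*\delta_s+o(1)$ uniformly and $\Lambda(\rr)\to r_*^q$.

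The sequence $f_n(0)$ is convex in $n$. Its limit $\max\Psi$ is differentiable as a function of $\alpha$ at the given value, with derivative $H(r_*)$. Hence $\Delta_K(0)\to H(r_*)$. By the chain rule and Lemma~\ref{lem:cavity},
\[
I(z;y_+\mid A,y,a)=\Delta_K(\lambda)-\Delta_K(0)\le o(1).
\]
Draw $z'$ from the law of $z$ given $(A,y)$, conditionally independently of everything else. Our estimator is $\mu'=\mu(A,y,z')$, which can be generated from $(A,y)$ alone. By Pinsker's inequality, the laws of $y_+-aM(\mu')$ and $y_+-aM(\mu)$ are within $o(1)$ in total variation.

The vectors $x,\mu,\mu'$ have maximum norm $O_P(\sqrt L)$, so Lemma~\ref{lem:clt} applies to them. It shows that $y_+-aM(\mu)$ tends in law to $\CN(0,\sigma^2+1-r_*^q)$. It also shows that, given $(x,\mu')$, the variable $y_+-aM(\mu')$ is asymptotically $\CN(0,\sigma^2+X)$, where $X=\|M(x)-M(\mu')\|^2$. Comparing characteristic functions gives $\E e^{-\theta X}\to e^{-\theta(1-r_*^q)}$ for every $\theta>0$. So $X\to1-r_*^q$ in probability. Since $\mu'$ has the law of $\mu$, we have $\|M(\mu')\|^2\to r_*^q$, and therefore
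\[
\re\sum_sc_s(x,\mu')^q\to r_*^q\quad\text{in probability}.
\]
By~\eqref{eq:thermal}, $c_s(x,\mu')=c_s(\mu,\mu')+o_P(1)$ uniformly in $s$. For fixed $\ell$, the Gram matrices of all sets of $\ell$ vectors $\chi_s\mu'$ tend uniformly to $r_*I$, and $\|\mu\|^2\to r_*$. Hence
\[
\max_{|S|=\ell}\sum_{s\in S}|c_s(x,\mu')|^2\le r_*^2+o_P(1).
\]
Apply Lemma~\ref{lem:peak} to $c_s(x,\mu')/r_*$, with $B=O_P(1)$ and $\ell$ arbitrarily large. It gives $\max_{g\in G}\re\ip{gx}{\mu'}\ge r_*-o_P(1)$. Thus $\dist(\mu',x)^2\le1-r_*+o_P(1)$, and uniform integrability yields $\limsup\Err\le1-r_*$.\qed

\subsection{Example}
The lower bound of Theorem~\ref{thm:few} does not extend to all matrices. The following construction is a variant of the known frequency marching recursion~\cite{BBMZS,BEK}, and we include it for comparison. Measure the entries
\[
B_j=x[0]^{q-2}x[j]x[-j],\qquad C_j=x[0]^{q-3}x[1]x[j]x[-j-1],\qquad j\in\Z_N.
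\]
Since $B_j=B_{-j}$, $C_j=C_{-j-1}$ and $C_0=B_1$, this takes at most $N$ rows. Each row has Euclidean norm one, matching the mean square norm of a Gaussian row. We have
\[
x[0]^q=B_0,\qquad\Big(\frac{x[1]}{x[0]}\Big)^N=\prod_j\frac{C_j}{B_{j+1}},\qquad x[j+1]=x[j]\,\frac{x[1]}{x[0]}\,\frac{B_{j+1}}{C_j}.
\]
Any choice of the two roots produces an element of $Gx$. If all entries have relative error at most $\eps=o(1/N)$, then the two roots have relative error $O(\eps)$. The output then has entrywise relative error $O(N\eps)$ with respect to some element of $Gx$.

Whp $\min_j|x[j]|\ge N^{-1/2}/L$, both $|x[0]|$ and $|x[1]|$ exceed $1/L$, and $\|w\|_\infty\le L$. So we may take $\eps=\sigma NL^{q+1}$. Projecting the output onto the ball $\|\hat x\|\le2$ gives $\Err\to0$ whenever $\sigma\le N^{-3}$. At $\sigma=N^{-3}$, Theorem~\ref{thm:few} gives $\Err\to1$ for $N+o(N/\log N)$ Gaussian measurements.

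\section{Future studies}
We have found the noise tolerance of randomly compressed high-order spectra for complex Gaussian signals. Our estimators sample from posterior distributions, and we do not know how to implement them efficiently. We have also not treated real signals, whose Fourier coefficients come in conjugate pairs.

For structured measurements, Theorem~\ref{thm:prop}(iii) produces the constant $q/e$ only when $N\to\infty$ before $\alpha\downarrow1$. The proof of Theorem~\ref{thm:few} needs the density of the measurements at exponentially small scales, which a central limit theorem does not provide. We expect the conclusion to persist.

\begin{conj}
Theorem~\ref{thm:few} also holds for structured measurements.
\end{conj}

\appendix
\section{Required results from probability and information theory}\label{sec:appendix}
All logarithms are natural.

\paragraph{(A1) Gaussian channels~\cite{GSV,PP}.}
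Let $X$ be a complex random vector with finite moments, let $U$ be arbitrary side data, and let $\xi$ be an independent standard complex Gaussian vector. The function $h\mapsto I(X;\sqrt h\,X+\xi\mid U)$ is concave and continuously differentiable on the nonnegative orthant. Its $j$-th partial derivative is the minimum mean squared error for $X[j]$ given $(U,\sqrt h\,X+\xi)$. In particular, it is at most $\sum_jh[j]\,\E\operatorname{Var}(X[j]\mid U)$. This form follows from the real case by separating real and imaginary parts and conditioning on $U$.

\paragraph{(A2) Gaussian matrices.}
Let $J_0$ be a $K\times N$ matrix with independent $\CN(0,1/N)$ entries, where $K/N\to1$. Its operator norm is bounded whp. The spectral distribution of $J_0^*J_0$ converges weakly, in probability, to the law $\nu$ with density $(2\pi)^{-1}\sqrt{(4-\lambda)/\lambda}$ on $(0,4)$~\cite{MP}. This law satisfies $\int\log\lambda\,d\nu(\lambda)=-1$.

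\paragraph{(A3) Moment inequalities.}
For martingale differences $d_i$ and $p\ge2$, we have $\|\sum_id_i\|_{L^p}^2\le C_p\sum_i\|d_i\|_{L^p}^2$~\cite{Bur}. For a real function $\phi$ of a standard Gaussian vector, the Poincar\'e inequality gives $\E|\phi-\E\phi|^4\le C\,\E\|\nabla\phi\|_2^4$~\cite{Pis}. For a polynomial $F$ of degree at most $q$ in Gaussian variables, $\|F\|_{L^8}\le C_q\|F\|_{L^2}$~\cite{Jan}. The constants do not depend on the dimension.

\paragraph{(A4) Normal approximation in a Wiener chaos~\cite{NP}.}
Let $F_N$ be real elements of the $q$-th Wiener chaos with symmetric kernels $T_N$, and suppose that their variances converge. If the contractions $T_N\otimes_pT_N$ tend to zero in norm for $1\le p\le q-1$, then $F_N$ converges in law to a centered normal variable with the limiting variance. The norm of the $p$-th contraction is at most the Frobenius norm of $T_N$ times the operator norm of its flattening into $p$ and $q-p$ indices.

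\end{document}
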